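\documentclass[reqno,12pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[english]{babel}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E\,}

\begin{document}

\title{A dimension-free bound in the Littlewood--Offord problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the concentration function of a weighted sum of i.i.d.\
random variables, with weights in $\R^d$, by that of a symmetric
infinitely divisible distribution. For Euclidean balls, the
inequalities of Eliseeva and Zaitsev and of G\"otze and Zaitsev
are shown to hold with the constant $2$ in every dimension,
provided that the spectral measure is multiplied by $1-\theta$ and
the radius by $4\min\{d,1/\theta\}^{1/2}$, where $0\le\theta<1$.
We deduce a bound in which $d$ does not appear and the summands
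enter only through a truncated second moment. Its dependence on
this moment has the optimal order when the moment is at most
$1/2$. It extends to $\ell_p$-balls, $1\le p\le\infty$, if and
only if $p\le2$.
\end{abstract}

\maketitle

Consider independent copies $X_1,X_2,\ldots$ of a real random
variable $X$ and a collection $a=(a_1,\ldots,a_n)$ of vectors of
$\R^d$. Let $F_a$ be the distribution of $S_a=\sum_{k=1}^nX_ka_k$.
For a distribution $F$ on $\R^d$, put
$$
Q(F,\tau)=\sup_{y\in\R^d}F\{x:\|x-y\|\le\tau/2\},\qquad 0\le\tau\le\infty,
$$
where $\|\cdot\|$ is the Euclidean norm. The Littlewood--Offord
problem asks how the concentration function $Q(F_a,\tau)$ depends
on the weights $a_k$. It originates in \cite{LO}, was treated by
Fourier methods by Hal\'asz \cite{Hal}, and is now a standard tool
in the theory of random matrices (see \cite{CJMS}, \cite{RV},
\cite{TV} and the survey \cite{NV}). Eliseeva and Zaitsev
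\cite{EZ} reduced it to a question on infinitely divisible
distributions, with constants depending on $d$. Our aim is to
carry out this reduction with absolute constants.

We use the following notation. The distribution of
$\widetilde X=X_1-X_2$ is denoted by $G$, and $\widehat F$ is the
characteristic function of $F$. Measures are multiplied by
convolution. If $D$ is infinitely divisible and $u\ge0$, then
$D^u$ has the characteristic function $\widehat D^u$. The signs
$\ll$ and $\ll_d$ stand for inequalities up to an absolute factor
and up to a factor depending only on $d$, and $\asymp_d$ is the
two-sided version of $\ll_d$. Further, $\lceil x\rceil$ is the
least integer not less than $x$, $\log^+x=\max\{0,\log x\}$, and
$\tau/0=\infty$ for $\tau>0$. The distribution $H$ is defined by
$$
\widehat H(t)=\exp\Big(-\frac12\sum_{k=1}^n
\big(1-\cos\langle t,a_k\rangle\big)\Big),\qquad t\in\R^d.
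$$
Convolution does not increase concentration functions, so
$Q(H^\lambda,\tau)$ is non-increasing in $\lambda$. Covering a
ball by smaller ones gives
\begin{equation}\label{cover}
Q(F,r\tau)\ll_d r^d\,Q(F,\tau),\qquad r\ge1.
\end{equation}

We first recall what is known. Let $V\le G$ be a measure of total
mass $\lambda>0$, let $W=\lambda^{-1}V$, and let
$\tau,\varepsilon>0$. The main theorem of \cite{EZ} states that
\begin{equation}\label{EZ}
Q(F_a,\tau)\ll_d Q(H^\lambda,\varepsilon)\,
\exp\Big(d\int\log\Big\lceil\frac{\tau}{\varepsilon|z|}\Big\rceil\,W\{dz\}\Big).
\end{equation}
Later G\"otze and Zaitsev \cite{GZ} proved that
\begin{equation}\label{GZ}
Q(F_a,\tau)\ll_d\int Q(H^\lambda,\tau/|z|)\,W\{dz\}
\end{equation}
and deduced, with $\delta=\tau/\varepsilon$, the bound
\begin{equation}\label{GZ2}
Q(F_a,\tau)\ll_d\frac{Q(H^{\lambda_d(\delta)},\varepsilon)}{\lambda_d(\delta)},
\qquad
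\lambda_d(\delta)=\int_{z\ne0}\Big\lceil\frac{\delta}{|z|}\Big\rceil^{-d}\,G\{dz\}.
\end{equation}
Applications to inverse theorems are given in \cite{EGZ} and
\cite{GZ24}.

These results rest on the relation
\begin{equation}\label{ess}
Q(F,\tau)\asymp_d\tau^d\int_{[-1/\tau,1/\tau]^d}\widehat F(t)\,dt,
\qquad\text{if }\widehat F\ge0
\end{equation}
(Ess\'een \cite{Ess}, Arak \cite{Arak}, Zaitsev \cite{Z}). Testing
it on a point mass and on a Gaussian law with large variance shows
that the ratio of its two constants is at least $\pi^d$. On the
other hand, $H^\lambda\{0\}\ge e^{-n/2}$ for $\lambda\le1$. So the
proofs of \eqref{EZ}--\eqref{GZ2} give no information when
$d\ge n/2$. Inequalities of the Kolmogorov--Rogozin type are known
with absolute constants (see Siegel \cite{Sie}), but they do not
reflect the arithmetic structure of the weights.

Call a finite Borel measure $V$ on $\R$ {\it admissible} if
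\begin{equation}\label{adm}
|\E e^{iyX}|\le\exp\Big(-\frac12\int(1-\cos yz)\,V\{dz\}\Big)
\qquad\text{for all }y\in\R.
\end{equation}
Every $V\le G$ is admissible, because
$|\E e^{iyX}|^2=\int\cos yz\,G\{dz\}$ and $x\le e^{-(1-x^2)/2}$.
Here is our main result.

\begin{theorem}\label{main}
Let\/ $V$ be an admissible measure of total mass $\lambda>0$, and
let\/ $W=\lambda^{-1}V$. Let\/ $0\le\theta<1$ and
$R=4\min\{d,1/\theta\}^{1/2}$. Then, for all
$\tau,\varepsilon>0$,
\begin{equation}\label{A}
Q(F_a,\tau)\le2\,Q\big(H^{(1-\theta)\lambda},R\varepsilon\big)\,
\exp\Big(d\int\log^+\frac{\tau}{\varepsilon|z|}\,W\{dz\}\Big)
\end{equation}
and
\begin{equation}\label{B}
Q(F_a,\tau)\le2\int Q\big(H^{(1-\theta)\lambda},R\tau/|z|\big)\,W\{dz\}.
\end{equation}
\end{theorem}

By \eqref{cover}, the case $\theta=0$ contains both \eqref{EZ} and
\eqref{GZ}. For $\theta>0$ we have $R\le4/\sqrt\theta$, and the
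dimension disappears from \eqref{B}. It disappears from \eqref{A}
as well if $V$ is carried by $\{|z|\ge\tau/\varepsilon\}$.
Condition \eqref{adm} allows us to move the small values of
$\widetilde X$ into this set instead of discarding them, which
gives the next statement.

\begin{corollary}\label{c1}
For $\tau,\varepsilon>0$ and $\theta$, $R$ as in
Theorem~\ref{main},
\begin{equation}\label{C}
Q(F_a,\tau)\le2\,Q\big(H^{(1-\theta)\lambda_2(\tau/\varepsilon)},R\varepsilon\big).
\end{equation}
\end{corollary}

Already for $\theta=0$ and fixed $d\ge2$ this improves
\eqref{GZ2}: the factor $1/\lambda_d$ is gone, and $\lambda_d$ is
replaced by $\lambda_2\ge\lambda_d$. Now put
$$
M(\delta)=\E\min\{1,\widetilde X^2/\delta^2\},\qquad\delta>0.
$$
This quantity occurs in Ess\'een's form \cite{Ess} of the
Kolmogorov--Rogozin inequality. In \cite{EZ13} it was used in the
Littlewood--Offord problem under Diophantine conditions on $a$.

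\begin{corollary}\label{c2}
For all $n$, $d$, $a$ and $\tau,\varepsilon>0$,
\begin{equation}\label{D}
Q(F_a,\tau)\le2\,Q\big(H^{M(\tau/\varepsilon)/100},\varepsilon\big).
\end{equation}
\end{corollary}

Projecting onto the span of the weights, we see that \eqref{D}
holds for weights in any real Hilbert space.

The best choice of $V$ was left open in \cite{EZ}. For bounds that
are uniform in $d$ and $a$, the following theorem shows that the
exponent in \eqref{D} has the largest possible order for {\it
every} $X$ with $0<M(\tau/\varepsilon)\le1/2$. It also shows that
the factor $1-\theta$ in \eqref{A}--\eqref{C} cannot be raised
above~$1$.

\begin{theorem}\label{sharp}
{\rm(i)} Fix $X$ and $\tau,\varepsilon>0$ such that
$M=M(\tau/\varepsilon)\in(0,1)$. Suppose that, for some
$\lambda,C>0$, we have
$Q(F_a,\tau)\le C\,Q(H^\lambda,\varepsilon)$ for all $n$, $d$,
$a$. Then $\lambda\ll M/(1-M)^2$.

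{\rm(ii)} Let $X=\pm1$ with probabilities $1/2$, so that
$\lambda_2(2)=1/2$, and let $\kappa>1$. Then there are no $C,r>0$
such that $Q(F_a,2)\le C\,Q(H^{\kappa/2},r)$ for all $n$, $d$,
$a$.
\end{theorem}

The main new ingredient is a dimension-free substitute for
\eqref{ess}, which is not tied to weighted sums. By a symmetric
compound Poisson distribution we mean a distribution $D$ with
\begin{equation}\label{cp}
\widehat D(t)=\exp\Big(-\int\big(1-\cos\langle t,x\rangle\big)\,\Pi\{dx\}\Big),
\end{equation}
where $\Pi$ is a finite symmetric measure on $\R^d$.

\begin{theorem}\label{gen}
Let $D$ be a symmetric compound Poisson distribution, and let $F$
be a distribution with $|\widehat F|\le\widehat D$. Then, for
$\tau>0$ and\/ $0<\theta<1$,
\begin{equation}\label{E}
Q(F,\tau)\le\inf_{s\ge0}\,e^{s\tau^2/4}\int e^{-s\|x\|^2}D\{dx\}
\le2\,Q\big(D^{1-\theta},3\tau/\sqrt\theta\big).
\end{equation}
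There are no absolute constants $C,r$ such that
$Q(F,\tau)\le C\,Q(D,r\tau)$ for all such $F$, $D$, $\tau$ in all
dimensions.
\end{theorem}

For instance, \eqref{E} applies to a convolution $F=F_1\cdots F_n$
of arbitrary distributions, with
$\widehat D=\exp\big(-\frac12\sum_j(1-|\widehat F_j|^2)\big)$. The
last assertion says that some loss in the exponent is unavoidable
in Theorem~\ref{gen}. We do not know whether, in the more special
setting of Theorem~\ref{main}, one can take $\theta=0$ with an
absolute constant $R$.

Finally, the shape of the ball matters when $d$ is unbounded. Let
$Q_p$ be defined like $Q$, with the $\ell_p$-norm $\|\cdot\|_p$ in
place of $\|\cdot\|$.

\begin{theorem}\label{lp}
If\/ $1\le p\le2$, $0<\theta<1$ and $\tau,\varepsilon>0$, then
\begin{equation}\label{F}
Q_p(F_a,\tau)\le2\,Q_p\big(H^{(1-\theta)\lambda_2(\tau/\varepsilon)},
(16/\theta)^{1/p}\varepsilon\big).
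\end{equation}
Consequently, with $C=2$ and an absolute constant $c>0$,
\begin{equation}\label{G}
Q_p(F_a,\tau)\le C\,Q_p\big(H^{cM(\tau/\varepsilon)},\varepsilon\big).
\end{equation}
If\/ $2<p\le\infty$, there are no $C,c>0$ depending only on $p$
for which \eqref{G} always holds.
\end{theorem}

Several devices in the proofs are borrowed. Gaussian weights in
Ess\'een-type inequalities are standard; see \cite{TV}, and
\cite{CJMS} for high-dimensional versions with factors exponential
in the dimension. The averaging over $z$ in Lemma~\ref{l1} is that
of \cite{EZ} and \cite{GZ}. Inequality \eqref{dim} is an analogue
of Banaszczyk's bound \cite{Ban} for Gaussian measures on
lattices. The use of inequalities such as
\begin{equation}\label{cos}
1-\cos ky\le k^2(1-\cos y),\qquad k=1,2,\ldots,
\end{equation}
goes back at least to \cite{Hal}. Lemma~\ref{l2} is a correlation
inequality of Ginibre's type \cite{Gin}, and we prove it by his
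method of duplicating variables. Closely related inequalities are
due to Regev and Stephens-Davidowitz \cite{RS} for lattices and to
Price \cite{Pr} for random walks on Abelian groups. The new step
is Lemma~\ref{l3}. There the Gaussian weight is chosen so narrow
that the weighted distribution has a bounded second moment, and
the resulting large factor is absorbed by lowering the power
of~$D$.
\medskip

We turn to the proofs. Let $\Gamma_s$, $s\ge0$, be the Gaussian
distribution with $\widehat\Gamma_s(x)=e^{-s\|x\|^2}$. The map
$t\mapsto zt$ takes $\Gamma_s$ to $\Gamma_{sz^2}$. For $D$ as in
\eqref{cp} and $u>0$, put
\begin{equation}\label{phi}
\varphi_u(s)=\int e^{-s\|x\|^2}D^u\{dx\}=\int\widehat D^u(t)\,\Gamma_s\{dt\},
\qquad s\ge0,
\end{equation}
$$
m_u(s)=-\frac{\partial}{\partial s}\log\varphi_u(s)
=\frac1{\varphi_u(s)}\int\|x\|^2e^{-s\|x\|^2}D^u\{dx\},\qquad s>0.
$$
By \eqref{phi} and H\"older's inequality, $\log\varphi_u(s)$ is
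non-increasing and convex in each of the variables $s$, $u$. In
particular, $m_u(s)$ is non-increasing in $s$. The function
$$
s^{d/2}\varphi_u(s)=(4\pi)^{-d/2}\int\widehat D^u(t)\,e^{-\|t\|^2/(4s)}\,dt
$$
is non-decreasing in $s$. Therefore,
\begin{equation}\label{dim}
m_u(s)\le\frac d{2s},\qquad
\varphi_u(sy^2)\le\max\{1,|y|^{-d}\}\,\varphi_u(s)\quad(y\ne0).
\end{equation}
Markov's inequality for the probability measure
$e^{-s\|x\|^2}D^u\{dx\}/\varphi_u(s)$ gives
\begin{equation}\label{markov}
\big(1-m_u(s)/T\big)\,\varphi_u(s)\le D^u\{x:\|x\|^2\le T\},\qquad s,T>0.
\end{equation}

\begin{lemma}\label{l1}
For any distribution $F$, $\tau>0$ and $s\ge0$,
\begin{equation}\label{gauss}
Q(F,\tau)\le e^{s\tau^2/4}\int|\widehat F(t)|\,\Gamma_s\{dt\}.
\end{equation}
If\/ $V$, $\lambda$, $W$ are as in Theorem~\ref{main} and
$D=H^\lambda$, then
\begin{equation}\label{hold}
e^{-s\tau^2/4}\,Q(F_a,\tau)\le\exp\Big(\int\log\varphi_1(sz^2)\,W\{dz\}\Big)
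\le\int\varphi_1(sz^2)\,W\{dz\}.
\end{equation}
\end{lemma}

\noindent{\bf Proof.} Inequality \eqref{gauss} follows from
$$
e^{-s\tau^2/4}F\{x:\|x-y\|\le\tau/2\}\le\int e^{-s\|x-y\|^2}F\{dx\}
=\int e^{-i\langle t,y\rangle}\widehat F(t)\,\Gamma_s\{dt\}.
$$
Let $I$ be the middle term of \eqref{hold}. All the logarithms
involved are bounded, since $e^{-\lambda n}\le\widehat D\le1$. By
\eqref{adm} and Jensen's inequality,
$$
\frac{|\widehat F_a(t)|}{I}\le
\exp\Big(\int\log\frac{\widehat D(zt)}{\varphi_1(sz^2)}\,W\{dz\}\Big)
\le\int\frac{\widehat D(zt)}{\varphi_1(sz^2)}\,W\{dz\}.
$$
The right-hand side has integral $1$ with respect to
$\Gamma_s\{dt\}$. Together with \eqref{gauss}, this proves the
first inequality in \eqref{hold}. The second is again Jensen's
inequality. $\square$

\begin{lemma}\label{l2}
If\/ $0<u<v$ and $s>0$, then $m_u(s)\le m_v(s)$.
\end{lemma}

\noindent{\bf Proof.} Let $\{w_j\}$ be the finitely many points of
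a Poisson process with intensity $2u\Pi$. Let $\xi_j,\xi_j'$ be
symmetric random signs, and let $Z$ have the distribution
$D^{v-u}$, all these objects being independent. Put
$$
\alpha=\frac12\Big(Z+\sum_j\xi_jw_j\Big),\qquad
\beta=\frac12\Big(Z+\sum_j\xi_j'w_j\Big).
$$
Then
$$
\alpha+\beta=Z+\sum_{j:\,\xi_j=\xi'_j}\xi_jw_j,\qquad
\alpha-\beta=\sum_{j:\,\xi_j\ne\xi'_j}\xi_jw_j.
$$
The points $\xi_jw_j$ in the last two sums form two independent
Poisson processes with intensity $u\Pi$. Hence $\alpha+\beta$ and
$\alpha-\beta$ are independent, with distributions $D^v$ and
$D^u$. Writing $g(x)=\|x\|^2$, we obtain
$$
\varphi_u(s)\,\varphi_v(s)\,\big(m_v(s)-m_u(s)\big)=\E K(\alpha,\beta),
$$
where $K$ is the bounded function
\begin{equation}\label{K}
K(x,y)=\big(g(x+y)-g(x-y)\big)\,e^{-sg(x+y)-sg(x-y)}.
\end{equation}
Given the $\sigma$-field $\mathcal F$ generated by $Z$ and
$\{w_j\}$, the vectors $\alpha$ and $\beta$ are independent and
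identically distributed. Since
$K(x,y)=4\langle x,y\rangle e^{-2s\|x\|^2}e^{-2s\|y\|^2}$, it
follows that
$$
\E\big(K(\alpha,\beta)\mid\mathcal F\big)
=4\,\big\|\E\big(\alpha e^{-2s\|\alpha\|^2}\mid\mathcal F\big)\big\|^2\ge0.
\quad\square
$$

\begin{lemma}\label{l3}
For any $b>0$ and\/ $0<\theta<1$ there exists $s\ge0$ such that
\begin{equation}\label{gain}
e^{bs}\varphi_1(\sigma)\le\varphi_{1-\theta}(\sigma)\qquad\text{for all }\sigma\ge s,
\end{equation}
and
\begin{equation}\label{ball}
\varphi_{1-\theta}(s)\le2\,D^{1-\theta}\{x:\|x\|^2\le8b/\theta\}.
\end{equation}
\end{lemma}

\noindent{\bf Proof.} If $s>0$ and $m_1(s)\le4b/\theta$, then
$m_{1-\theta}(s)\le4b/\theta$ by Lemma~\ref{l2}, and \eqref{ball}
follows from \eqref{markov}. If $m_1\le4b/\theta$ on the whole of
$(0,\infty)$, we take $s=0$. Then \eqref{ball} holds by
continuity, and \eqref{gain} holds because $\varphi_u$ is
non-increasing in $u$.

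Otherwise we choose $s>0$ with $m_1(s)=4b/\theta$. This is
possible, since $m_1$ is continuous and tends to zero at infinity
by \eqref{dim}. It remains to check \eqref{gain}. By \eqref{cos},
$\widehat D(2t)\ge\widehat D^4(t)$, whence
$$
\varphi_1(s)=\int\widehat D(2t)\,\Gamma_{s/4}\{dt\}\ge\varphi_4(s/4).
$$
Using the monotonicity of $m_4$ and then Lemma~\ref{l2}, we get
\begin{equation}\label{step}
\log\frac{\varphi_1(s)}{\varphi_4(s)}\ge\log\frac{\varphi_4(s/4)}{\varphi_4(s)}
=\int_{s/4}^sm_4(\sigma)\,d\sigma\ge\frac34\,s\,m_4(s)\ge\frac34\,s\,m_1(s).
\end{equation}
The convexity of $u\mapsto\log\varphi_u(s)$ now gives
\begin{equation}\label{step2}
\log\frac{\varphi_{1-\theta}(s)}{\varphi_1(s)}\ge
\frac\theta3\log\frac{\varphi_1(s)}{\varphi_4(s)}\ge\frac\theta4\,s\,m_1(s)=bs.
\end{equation}
This is \eqref{gain} for $\sigma=s$. It extends to $\sigma>s$,
since the derivative of $\log(\varphi_{1-\theta}/\varphi_1)$
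equals $m_1-m_{1-\theta}\ge0$. $\square$
\medskip

Taking $b=\varepsilon^2/4$ in Lemma~\ref{l3} and noting that
$2\sqrt2<3$, we obtain
\begin{equation}\label{rev}
\inf_{s\ge0}e^{s\varepsilon^2/4}\varphi_1(s)\le
2\,Q\big(D^{1-\theta},3\varepsilon/\sqrt\theta\big),
\qquad\varepsilon>0,\quad0<\theta<1.
\end{equation}

\noindent{\bf Proof of Theorem~\ref{main}.} Let $D=H^\lambda$, and
write the exponential factor in \eqref{A} as $e^\Delta$. In
proving \eqref{A} we may assume that $\Delta<\infty$. Apply
\eqref{hold} with $s\varepsilon^2/\tau^2$ in place of $s$, and
then \eqref{dim} with $y=\varepsilon z/\tau$. This gives
\begin{equation}\label{start}
Q(F_a,\tau)\le e^\Delta\,\inf_{s\ge0}e^{s\varepsilon^2/4}\varphi_1(s).
\end{equation}

Suppose first that $\theta\le1/d$, so that $R^2=16d$. By
\eqref{dim} and \eqref{markov} with $T=4dr^2$,
$$
\varphi_1(r^{-2})\le\frac87\,Q(D,Rr)\le\frac87\,Q(D^{1-\theta},Rr),\qquad r>0.
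$$
This is trivially true for $r=\infty$ too. As
$\frac87e^{1/4}<2$, we get \eqref{A} from \eqref{start} with
$s=\varepsilon^{-2}$, and \eqref{B} from \eqref{hold} with
$s=\tau^{-2}$.

Now let $\theta>1/d$, so that $R^2=16/\theta$. Then \eqref{A}
follows from \eqref{start} and \eqref{rev}. To prove \eqref{B},
replace $a$ by $a/\tau$ and assume that $\tau=1$. Put
$$
q(z)=Q\big(H^{(1-\theta)\lambda},R/|z|\big),\qquad J=\int q(z)\,W\{dz\}.
$$
Choose $\zeta\ge0$ with
$W\{|z|<\zeta\}\le\theta/4\le W\{|z|\le\zeta\}$. Since $q$ is
non-increasing in $|z|$, we have $q(\zeta)\le4J/\theta$.

The restriction $V'$ of $V$ to $\{|z|\ge\zeta\}$ is admissible.
Its mass $\lambda'$ is at least $(1-\theta/4)\lambda$, so
$W'=V'/\lambda'\le\frac43W$. For the rest of the proof let
$D=H^{\lambda'}$ and $u=1-\theta/2$. Then
$u\lambda'\ge(1-\theta)\lambda$, and hence $Q(D^u,R/|z|)\le q(z)$.
We claim that, for some $s\ge0$,
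\begin{equation}\label{claim}
Q(F_a,1)\le e^{1/4}\int\varphi_u(s+z^2)\,W'\{dz\},\qquad
\varphi_u(s)\le2q(\zeta).
\end{equation}
If $\zeta=0$, take $s=0$ and use \eqref{hold} with the parameter
$1$, together with $\varphi_1\le\varphi_u$ and $q(0)=1$. If
$\zeta>0$, take $s$ from Lemma~\ref{l3}, applied with
$b=1/(4\zeta^2)$ and with $\theta/2$ in place of $\theta$. The
ball in \eqref{ball} then has diameter $R/\zeta$, which gives the
second inequality in \eqref{claim}. By \eqref{hold} for $V'$, with
the parameter $1+s/\zeta^2$,
$$
Q(F_a,1)\le e^{1/4+bs}\int\varphi_1\Big(z^2+\frac{sz^2}{\zeta^2}\Big)\,W'\{dz\}
\le e^{1/4+bs}\int\varphi_1(z^2+s)\,W'\{dz\},
$$
and \eqref{gain} gives the first one.

Split the integral defining $\varphi_u(s+z^2)$ according to
whether $|z|\,\|x\|\le R/2$ or not. Using \eqref{claim} and the
inequality $e^{-4/\theta}\le e^{-4}\theta$, we find that
$$
\varphi_u(s+z^2)\le q(z)+e^{-R^2/4}\varphi_u(s)
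\le q(z)+2e^{-4/\theta}q(\zeta)\le q(z)+8e^{-4}J.
$$
Consequently,
$Q(F_a,1)\le e^{1/4}\big(\frac43+8e^{-4}\big)J\le2J$. $\square$
\medskip

\noindent{\bf Proof of Corollaries~\ref{c1} and~\ref{c2}.} We may
assume that $X$ is non-degenerate, since otherwise the right-hand
sides equal $2$. Put $\delta=\tau/\varepsilon$ and
$k(z)=\lceil\delta/|z|\rceil$ for $z\ne0$. Let $V$ be the image of
the measure $k(z)^{-2}G\{dz\}$ on $\R\setminus\{0\}$ under the map
$z\mapsto k(z)z$. It has mass $\lambda_2(\delta)$ and is carried
by $\{|z|\ge\delta\}$. It is admissible, because \eqref{cos} gives
$$
\int(1-\cos yz)\,V\{dz\}=\int_{z\ne0}\frac{1-\cos(k(z)yz)}{k(z)^2}\,G\{dz\}
\le\int(1-\cos yz)\,G\{dz\}.
$$
For this $V$, inequality \eqref{A} becomes \eqref{C}. Next,
$\lceil rx\rceil\le(r+1)\max\{1,x\}$ for $r,x>0$, so
\begin{equation}\label{lamM}
\lambda_2(r\delta)\ge M(\delta)/(r+1)^2.
\end{equation}
Apply \eqref{C} with $\theta=1/2$ and with $\varepsilon/6$ in
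place of $\varepsilon$. Since $R<6$ and
$\lambda_2(6\delta)/2\ge M(\delta)/98$, we obtain \eqref{D}.
$\square$
\medskip

\noindent{\bf Proof of Theorem~\ref{sharp}.} Let $e_1,\ldots,e_d$
be the standard basis of $\R^d$.

(i) Put $\delta=\tau/\varepsilon$, and take $d=n$ and $a_k=he_k$,
where $h^2=\varepsilon^2/(8nM)$. By Fubini's theorem there is
$x\in\R$ with $\E\min\{1,(X-x)^2/\delta^2\}\le M$. Hence
$$
\mathbf P(|X-x|\le\delta)\ge1-M,\qquad
\E\big((X-x)^2\bigm||X-x|\le\delta\big)\le\delta^2M.
$$
The second inequality holds because the conditioning removes only
a set on which the minimum takes its largest value. Given that
$|X_k-x|\le\delta$ for all $k$, the mean of
$\|S_a-x\sum_ka_k\|^2$ is thus at most $nh^2\delta^2M=\tau^2/8$.
By Markov's inequality, $Q(F_a,\tau)\ge\frac12(1-M)^n$.

On the other hand, \eqref{gauss} with $s=h^{-2}$ gives
$Q(H^\lambda,\varepsilon)\le(e^{2M}f(\lambda))^n$, where
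$$
f(\lambda)=\frac1{\sqrt{4\pi}}\int_{\R}
\exp\Big(-\frac\lambda2(1-\cos y)-\frac{y^2}4\Big)\,dy.
$$
Letting $n\to\infty$, we conclude that $1-M\le e^{2M}f(\lambda)$.
The function $f$ is continuous and strictly decreasing, with
$f(0)=1$, $f'(0)<0$ and $f(\lambda)\ll\lambda^{-1/2}$. So
$(f(\lambda)^{-2}-1)/\lambda$ is bounded away from zero on
$(0,\infty)$, and
$$
\lambda\ll f(\lambda)^{-2}-1\le\frac{e^{4M}-(1-M)^2}{(1-M)^2}\ll\frac M{(1-M)^2}.
$$

(ii) Take $h>r$, and let $a$ consist of $2l$ copies of each of
$he_1,\ldots,he_d$. Then $Q(F_a,2)\ge F_a\{0\}=A_l^d$. A ball of
diameter $r$ contains at most one point of $h\mathbf Z^d$, so
Fourier inversion gives $Q(H^{\kappa/2},r)\le B_l^d$. Here, as
$l\to\infty$,
$$
A_l=\binom{2l}{l}4^{-l}\sim\frac1{\sqrt{\pi l}},\qquad
B_l=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\kappa l(1-\cos y)/2}\,dy\sim\frac1{\sqrt{\pi\kappa l}}.
$$
It remains to fix $l$ with $A_l>B_l$ and let $d\to\infty$.
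$\square$
\medskip

\noindent{\bf Proof of Theorem~\ref{gen}.} Inequalities \eqref{E}
follow from \eqref{gauss}, \eqref{phi} and \eqref{rev}. For the
last assertion we fix $r\ge1$ and show that $Q(F,3)/Q(D,r)$ is
unbounded. Let $\Phi_y$ be the centered Gaussian distribution on
$\R^d$ whose coordinates are independent with variance $y^2/d$.
For $l\ge1$, define $D$ by \eqref{cp} with $\Pi=l\,\Phi_r$, and
put
$$
F=(1-\gamma)D^2+\gamma\,\Phi_1,\qquad
\gamma=\tfrac12\,e^{-l}\,l^{1/r^2}<\tfrac13.
$$
Since $e^x\ge x^{1/r^2}$ for $x\ge0$, we have
$\widehat D=e^{-l}\exp\big(l\,\widehat\Phi_1^{\,r^2}\big)\ge2\gamma\,\widehat\Phi_1$.
At the points where $\widehat D\le1/2$, this gives
$0\le\widehat F\le\widehat D^2+\widehat D/2\le\widehat D$. At the
remaining points,
$$
\widehat F-\widehat D\le(1-\gamma)\widehat D^2+\gamma-\widehat D
=(\widehat D-1)\big((1-\gamma)\widehat D-\gamma\big)\le0.
$$
Thus $|\widehat F|\le\widehat D$.

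Let $d\to\infty$. By the law of large numbers, $Q(\Phi_1,3)\to1$
and $Q(\Phi_r,r)^2\le\Phi_{r\sqrt2}\{\|x\|\le r\}\to0$. Also,
$Q(F,3)\ge\gamma\,Q(\Phi_1,3)$ and $Q(D,r)\le e^{-l}+Q(\Phi_r,r)$.
The lower limit of $Q(F,3)/Q(D,r)$ is therefore at least
$\frac12l^{1/r^2}$, and $l$ is arbitrary. $\square$
\medskip

\noindent{\bf Proof of Theorem~\ref{lp}.} For $p=2$, inequality
\eqref{F} follows from \eqref{C}. Let $1\le p<2$ and
$g(x)=\|x\|_p^p$. Since $|y|^p$ is a constant multiple of
$\int_0^\infty(1-\cos ty)\,t^{-1-p}\,dt$, there is a measure $\nu$
on the coordinate axes such that
$$
g(x)=\int\big(1-\cos\langle t,x\rangle\big)\,\nu\{dt\}.
$$
Redefine $\Gamma_s$, $\varphi_u$ and $m_u$ with $g(x)$ in place of
$\|x\|^2$. Now $\Gamma_s$ is a symmetric $p$-stable distribution,
and $t\mapsto zt$ takes it to $\Gamma_{s|z|^p}$. Relations
\eqref{phi} and \eqref{markov} remain valid, as do the
monotonicity and convexity of $\log\varphi_u(s)$. Take $X$
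non-degenerate, $V$ as in the proof of Corollary~\ref{c1}, and
$D=H^{\lambda_2(\delta)}$, where $\delta=\tau/\varepsilon$. Since
$V$ is carried by $\{|z|\ge\delta\}$, the proof of Lemma~\ref{l1}
with the parameter $s\delta^{-p}$ gives
\begin{equation}\label{pstart}
Q_p(F_a,\tau)\le e^{bs}\varphi_1(s)\quad\text{for all }s\ge0,
\qquad b=(\varepsilon/2)^p.
\end{equation}

To extend Lemma~\ref{l2}, it suffices to show that the kernel
\eqref{K} is positive semidefinite. Indeed, given $\mathcal F$,
the vectors $\alpha$, $\beta$ are i.i.d.\ and take finitely many
values. The addition formulas give
$$
K(x,y)=2K_1(x,y)\,e^{2sK_2(x,y)}\,e^{-2sg(x)}e^{-2sg(y)},
$$
where
\begin{align*}
K_1(x,y)&=\int\sin\langle t,x\rangle\,\sin\langle t,y\rangle\,\nu\{dt\},\\
K_2(x,y)&=\int\big(1-\cos\langle t,x\rangle\big)\big(1-\cos\langle t,y\rangle\big)\,\nu\{dt\}.
\end{align*}
Both are scalar products in $L_2(\nu)$, hence positive
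semidefinite. By Schur's product theorem, so is $K$.

Now repeat the proof of Lemma~\ref{l3} with the threshold
$6b/\theta$ in place of $4b/\theta$. In place of \eqref{dim}, use
$m_1(s)\le(es\,D\{0\})^{-1}$, which tends to zero since
$D\{0\}>0$. We have $\varphi_1(s)\ge\varphi_4(2^{-p}s)$ and
$1-2^{-p}\ge1/2$. Therefore \eqref{step} holds with $2^{-p}s$ and
$1/2$ in place of $s/4$ and $3/4$, and \eqref{step2} holds with
$\theta/6$ in place of $\theta/4$. We obtain $s\ge0$ such that
$$
e^{bs}\varphi_1(s)\le\varphi_{1-\theta}(s)\le2\,D^{1-\theta}\{x:g(x)\le12b/\theta\}.
$$
Together with \eqref{pstart}, this proves \eqref{F}. To get
\eqref{G}, take $\theta=1/2$, replace $\varepsilon$ by
$\varepsilon/32$ and use \eqref{lamM}.

Finally, let $2<p\le\infty$ and $c>0$. Take $X=\pm1$ with
probabilities $1/2$, $d=n$, $a_k=n^{-1/p}e_k$, $\tau=2$ and
$\varepsilon<1$. Then $\|S_a\|_p=1$, so $Q_p(F_a,2)=1$. The
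exponent in \eqref{G} is $\lambda=c\,\varepsilon^2/2$. Considering
two independent vectors with the distribution $H^\lambda$, we see
that
$$
Q_p(H^\lambda,\varepsilon)^2\le H^{2\lambda}\{x:\|x\|_p\le\varepsilon\}
=\mathbf P\big(n^{-1/p}\|(\eta_1,\ldots,\eta_n)\|_p\le\varepsilon\big),
$$
where the $\eta_k$ are i.i.d.\ integer-valued variables with the
characteristic function $e^{-\lambda(1-\cos y)}$. If $p=\infty$,
this probability equals $\mathbf P(\eta_1=0)^n$ and tends to zero.
If $p<\infty$, fix $\varepsilon$ so small that
$\lambda>\varepsilon^p$. Then
$\E|\eta_1|^p\ge\E\eta_1^2=\lambda>\varepsilon^p$, and the
probability tends to zero by the law of large numbers. So
\eqref{G} fails for every $C$. $\square$

\end{document}
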